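# Strategic ranking with many independent skills: the total or the best subject

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic ranking, applicants spend effort on their scores and a school with limited capacity rewards them by rank. When there are several skills, the school must also choose what to rank by. We show that two choices suffice up to a universal constant. Assume that skills are independent and have densities, scores are zero without effort, returns to effort are concave, and cost is convex in total effort. Then the better of ranking by the *total score* and ranking by the *best subject*, with suitable conversion tables and announced cutoffs, is a 20-approximation to the optimal mechanism. This holds for the school's utility and for societal utility, for any number of skills and any upper bound on intake, and against randomized and interactive mechanisms. Linear scores have no such guarantee. With $m$ skills and power costs of degree $a>1$ in the scores, their worst-case loss is $\Theta(m^{1/a})$. If skills are independent only within each of $L$ hidden groups, the factor 20 becomes $4+16L$, and linear growth in $L$ is necessary.

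## 1 INTRODUCTION

Selective institutions measure applicants in many subjects but must put them in one order. Some add up the marks. Others run separate tracks, on which one exceptional result is enough. Applicants study for whichever rule is in force, so the choice determines both who is admitted and what is learned.

Liu, Garg and Borgs (2022) introduced *strategic ranking* to study such competition. Their analysis rests on rank preservation: with one skill, effort does not change which applicants get which rewards. They also propose a model with $m$ independent skills, in which the school ranks by a weighted sum of scores. They describe the equilibrium ranking when returns to effort are linear, and leave nonlinear returns, the choice of weights and unequal environments for future work. The obstacle is that two applicants' cost curves can cross, so the ranking can depend on the rewards. Designing the ranking is then a multi-dimensional screening problem without money.

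We solve this design problem up to a constant factor. Throughout, skills have densities, scores are zero without effort, returns are concave, and cost is convex in total effort. Capacity is an upper bound, and the school selects an equilibrium by announcing cutoffs. Our contributions are as follows.

**First** (Section 3), with independent skills, ranking by the total or by the best subject is within a factor 20 of every mechanism. The comparison includes arbitrary nonlinear scores, lotteries, interviews and adaptive tests. The factor does not depend on the number of skills, their distributions, the effort technology or the capacity. At the cost of another factor 4, the result extends to contests with finitely many applicants.

**Second** (Section 4), we determine the cost of insisting on a weighted sum. With independent skills and power costs of degree $a>1$, the worst-case loss is $\Theta(m^{1/a})$, even when the weights and rewards are optimized together. For the technology in the running example of Liu et al., this is $\Theta(m^{1/4})$. The loss requires subjects that differ: when they are all alike, the total alone is within a constant factor.

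**Third** (Section 5), we allow $L$ hidden environments, which make skills correlated. The two group-blind rankings are within a factor $4+16L$ of mechanisms that observe the environment. A loss of order $L$ is unavoidable for them, even with two skills.

### 1.1 Related work

**Strategic classification.** Following Hardt et al. (2016), Kleinberg and Raghavan (2019) ask which efforts an evaluator can induce. For one agent with a known technology, they show that linear rules induce whatever monotone rules can. Alon et al. (2020) and Haghtalab et al. (2020) study rules for several agents or a population. We ask the corresponding question when productivities are private and seats are scarce. Our model is that of Liu et al. (2022), and the tables in Lemma B.5 are built with their second-price recursion.

**Contests.** Prize design is well developed when ability or effort is one-dimensional (Moldovanu and Sela, 2001; Olszewski and Siegel, 2016; Zhang, 2024; Valvassori Bolgè, 2026). Fan, Kuang and Lu (2026) design prizes for two players who compete along several dimensions. We know of no earlier dimension-free approximation to the optimal contest when each contestant has many private skills.

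**Simple versus optimal mechanisms.** Our main theorem is modeled on that of Babaioff et al. (2014), who show that bundling or separate selling is approximately optimal for independent goods. See also Rubinstein and Weinberg (2015), the recent bounds of Giannakopoulos and Hahn (2026), and an analogue for information elicitation by Hartline et al. (2023). From this literature we take the idea of isolating the largest coordinate and conditioning on the rest (Chawla, Malec and Sivan, 2015; Cai, Devanur and Weinberg, 2016).

Those revenue bounds use payments that enter utility linearly. Here the applicant pays in $m$ kinds of effort at a nonlinear cost, and the school's utility multiplies that payment by the allocation. We use two other tools. One is the disjoint-occurrence inequality of van den Berg and Kesten (1985), applied in the spirit of Hoffmann-Jørgensen (1974). The other is a reconstruction from downward incentive constraints, related to that of Yang (2022) for quasilinear screening.

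## 2 MODEL AND EQUILIBRIUM

### 2.1 Model

**Applicants.** There is a unit mass of applicants. Each has a private skill vector $f\in(0,\infty)^m$ and chooses efforts $e\in[0,\infty)^m$. Her score in subject $i$ is $v_i=f_i\,g_i(e_i)$. Her welfare is her admission probability minus $p(\sum_i e_i)$.

**Assumption 1.** Each $g_i$ is continuous, concave and strictly increasing, with $g_i(0)=0$. The cost $p$ is continuous, convex and strictly increasing, with $p(0)=0$. Except in Section 5, the skills $f_1,\dots,f_m$ are independent and have densities.

Let $h_i=g_i^{-1}$, with value $+\infty$ outside the range of $g_i$. The cost of a score vector is
$$C(v,f)=p\Big(\sum_i h_i(v_i/f_i)\Big).$$
It is convex and non-decreasing in $v$. Put $H_i=p\circ h_i$, so that a score $z$ in subject $i$ alone costs $H_i(z/f_i)$.

**The school.** Let $Z\in\{0,1\}$ indicate admission. A *mechanism* is a menu of probability distributions over $(Z,v)$, one of which has $v=0$ surely, together with a measurable best response for almost every applicant. Any procedure that sees only messages and scores gives such a menu, with one entry for each strategy of the applicant. The *intake* is $\mathbb E[Z]$. A mechanism is *feasible* if its intake is at most $\rho\in(0,1)$.

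**Utilities.** Write $|v|=\sum_i v_i$. Unequal positive values for the subjects can be absorbed into the skills. The private and societal utilities of Liu et al. become
$$\mathcal U^{\rm pri}=\mathbb E\big[Z\,|v|\big],\qquad \mathcal U^{\rm soc}=\mathbb E\big[|v|\big].$$
Every result below holds for either objective. We write $\mathrm{OPT}$ for the supremum of the chosen objective over feasible mechanisms.

**Simple rules.** A *rule* admits an applicant with a probability that depends only on $v$. A *table* is a non-decreasing, right-continuous step function $r:[0,\infty)\to[0,1]$ with finitely many jumps and $r(0)=0$.

**Definition 1.** A *total rule* admits with probability $r(|v|)$ for a table $r$. A *best-subject rule* admits with probability $\max_i r_i(v_i)$ for tables $r_1,\dots,r_m$. Both kinds are called *simple*. The suprema of the objective over feasible rules of each kind are $\mathrm{TOT}$ and $\mathrm{BEST}$.

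### 2.2 Equilibria characterization

A *$K$-level ranking policy* orders applicants by a combined score, breaks ties by name, and admits rank $\theta$ with probability $\lambda(\theta)$, where $\lambda$ is a non-decreasing step function with $K$ levels. In equilibrium, almost every applicant best responds to the distribution of combined scores. We take the bands of $\lambda$ to be closed on the right, and allow the lowest band to be the single rank $0$.

**Proposition 2.1 (Simple rules are rankings).** *Under a simple rule, best responses exist, and the resulting admission probability and total score are unique for almost every applicant. These responses form an equilibrium of a finite-level ranking policy whose combined score has the form $\sum_i s_i(v_i)$.*

We do not characterize the equilibria of general mechanisms. In place of rank preservation we use three inequalities that every mechanism satisfies. For an applicant with skills $f$, let $x(f)$ be her admission probability and $u(f)$ her welfare. Let $w(f)=\mathbb E[Zv\mid f]$ for the private objective and $w(f)=\mathbb E[v\mid f]$ for the societal one. The objective is $\mathbb E|w|$.

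**Lemma 2.2.** *In every mechanism, the following hold on a set of skill vectors of full measure.*

(a) *$u(f)\ge0$ and $u(f)+C(w(f),f)\le x(f)\le1$.*

(b) *For the private objective, $C(w(f)/x(f),f)\le1$ whenever $x(f)>0$.*

(c) *If $f'$ differs from $f$ only in that $f_i'>f_i$, then*
$$u(f')-u(f)\ge(1-f_i/f_i')\,H_i\big(w_i(f)/f_i\big).$$

Part (c) says that demanding effort in a subject leaves a rent to applicants who are better at that subject. Demands in other subjects cannot remove this rent. We call any measurable triple $(x,u,w)$ satisfying (a)–(c), with $w\ge0$, an *outcome*.

## 3 WELFARE ANALYSIS

**Theorem 3.1 (The total or the best subject).** *Under Assumption 1, for every $m$, every $\rho$ and either objective,*
$$\mathrm{OPT}\le20\,\max\{\mathrm{TOT},\mathrm{BEST}\}.$$

Both families are needed. Section 4 shows that total rules can fail. To see that best-subject rules can fail, take $g_i(e)=\sqrt e$, $p(e)=e^2$ and skills uniform on $[1,2]$. A best-subject rule induces totals of at most 2, while a cutoff on the total earns at least $\rho\sqrt m$.

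**Pricing a seat.** The proof first replaces the capacity by a price $\mu>0$. Define
$$Y_\mu(t)=\mathbf 1\{t\ge\mu\}\quad\text{(private)},\qquad Y_\mu(t)=\min\{1,t/\mu\}\quad\text{(societal)}.$$
A rule is *$\mu$-efficient* if it admits each $v$ with probability at most $Y_\mu(|v|)$. Such a rule earns at least $\mu$ per unit of intake. Let $T_\mu$ and $B_\mu$ be the suprema of the objective over $\mu$-efficient total and best-subject rules, with no capacity constraint.

Call two subjects *alike* if they have the same skill distribution and the same $g_i$.

**Proposition 3.2.** *Under Assumption 1, every outcome satisfies*
$$\mathbb E|w|\le4\mu\,\mathbb E[x]+9T_\mu+7B_\mu .$$
*This remains true if $B_\mu$ is restricted to rules that give alike subjects the same table.*

The idea is to split an applicant's subjects into two sets whose totals differ by at most her largest score. If both totals are high, she is good enough to qualify twice, on disjoint sets of subjects. By independence, the probability of this is at most the square of the probability of qualifying once. The squared tail has an integral of order $T_\mu$.

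What remains is one unusually large score. Fixing the other skills, we use Lemma 2.2(c) to build a table for that subject alone which recovers a sixth of its contribution. These tables start so high that most applicants can reach none of them. They can therefore be offered together with little interference.

**Applicant welfare.** Average applicant welfare is at most $\rho$ under any feasible mechanism. Half of this can be guaranteed to every applicant while keeping a constant fraction of the optimum.

**Corollary 3.3.** *Under Assumption 1, let $\rho\le1/2$. Consider rules $b+r/2$, where $r$ is simple, $b\in[\rho/2,\rho]$ is a constant, and the intake is exactly $\rho$. Their supremum utility is at least $\mathrm{OPT}/80$. Each gives every applicant welfare and admission probability at least $\rho/2$.*

**Finite contests.** The continuum is not essential.

**Corollary 3.4.** *Under Assumption 1, let $n$ independently drawn applicants compete for at most $k$ seats, where $1\le k<n$. Consider contests that shortlist by a simple rule and then hold a lottery among the shortlisted. Their supremum utility in Bayes–Nash equilibrium is at least $1/80$ of that of any mechanism with voluntary participation.*

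## 4 LINEAR SCORES

A *linear rule* admits with probability $R(\alpha\cdot v)$, for nonzero weights $\alpha\ge0$ and an arbitrary function $R$ into $[0,1]$. Let $\mathrm{LIN}$ be the supremum of the objective over feasible linear rules. Then $\mathrm{LIN}\ge\mathrm{TOT}$.

Consider the *power technology* $g_i(e)=e^{1/q}$ and $p(e)=e^{a/q}$, with $1\le q\le a$. Its cost is
$$C(v,f)=\big\|(v_i/f_i)_i\big\|_q^{\,a}.$$
A strictly convex $p$ forces $a>1$. The running example of Liu et al. has $q=2$ and $a=4$.

Every equilibrium of their weighted-sum ranking is the outcome of a linear rule. Take $R(z)$ to be the limit of the reward as the combined score decreases to $z$, and note that a tie can be won at arbitrarily small extra cost.

**Theorem 4.1 (The price of linearity).** *Fix $\rho$ and a power technology with $a>1$. Over independent skills with densities and $\mathrm{OPT}<\infty$, the worst-case ratio $\mathrm{OPT}/\mathrm{LIN}$ is $\Theta(m^{1/a})$, for either objective. The implied constants depend only on $a$, $q$ and $\rho$.*

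With convex costs, the school does well to spread its rewards over the range in which a skill varies. Different subjects can call for very different spreads. A weight shifts a subject's reward schedule on the logarithmic scale but cannot change its shape, so all subjects must share one schedule.

The upper bound is a case of the following result, which needs no reweighting.

**Proposition 4.2.** *Under Assumption 1, suppose the subjects fall into $d$ classes of alike subjects. Then $\mathrm{OPT}\le(9+36d)\,\mathrm{TOT}$. For a power technology, $\mathrm{OPT}\le\big(9+18(2d)^{1/a}\big)\mathrm{TOT}$.*

## 5 ENVIRONMENT DIFFERENCES

Now let the population consist of $L$ groups, with skills independent and having densities *within* each group. This includes the environment model of Liu et al., in which all skills in group $G$ are multiplied by a factor $\psi_G$. Simple and linear rules do not see the group. We let the mechanisms defining $\mathrm{OPT}$ offer each group its own menu.

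**Theorem 5.1.** *For either objective:*

(i) *$\mathrm{OPT}\le(4+16L)\max\{\mathrm{TOT},\mathrm{BEST}\}$.*

(ii) *If $32L^2\,8^{-L}\le\rho$, there is an instance with two skills and $L$ multiplicative environments in which a feasible group-blind rule earns at least $\frac L{18}\max\{\mathrm{LIN},\mathrm{BEST}\}$.*

Corollaries 3.3 and 3.4 also hold here, with $4(4+16L)$ in place of 80. In particular, for two groups and $\rho\le1/2$, a constant fraction of the optimum is compatible with access at least $\rho/2$ for both groups.

The rule in (ii) uses one subject to measure the applicant's environment, and sets the cutoff in the other subject accordingly.

## 6 DISCUSSION

With independent skills, the multi-dimensional design problem reduces, up to a constant, to one problem about the total and one for each subject. Replacing the weights $\alpha_iv_i$ by conversion tables $s_i(v_i)$ turns a loss that can be polynomial in $m$ into a constant.

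The constant 20 is not claimed to be tight. The school must know the skill distribution and commit to its rule, and we do not claim that the ranking equilibrium is unique. Both lower bounds use heavy-tailed skills with very wide ranges.

The rule in Theorem 5.1(ii) can itself be written as a cutoff on a sum of converted scores. We leave open whether such sums are within a constant of optimal for any number of environments.

## A Proofs for Section 2

Write $c_i(z,s)=H_i(z/s)$ and $C^*(t,f)=\min\{C(v,f):|v|=t\}$. The functions $H_i$ and $C^*(\cdot,f)$ are convex, vanish at 0, and are strictly increasing where finite. Any such function $\varphi$ satisfies, by comparison of slopes,
$$\varphi(\theta y')-\varphi(\theta y)\le\theta\big(\varphi(y')-\varphi(y)\big)\tag{1}$$
for $0<\theta\le1$ and $0\le y<y'$ with $\varphi(y')<\infty$.

Also $C^*(t,\sigma f)=C^*(t/\sigma,f)$. Hence, where finite, the extra cost $c_i(z',s)-c_i(z,s)$ of a higher score is strictly decreasing in $s$. Likewise the extra cost $C^*(t',\sigma f)-C^*(t,\sigma f)$ of a higher total is strictly decreasing in $\sigma$.

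**Proof of Proposition 2.1.** Under a total rule, an applicant picks a total that is zero or a jump point of the table, and produces it at least cost. Under a best-subject rule, she picks zero or a jump point in a single subject. There are finitely many options, so a best response exists.

She is indifferent between two given affordable totals for at most one $f$ on each ray from the origin. She is indifferent between two given affordable options of a best-subject rule for at most one value of a relevant skill, when the other skills are fixed. These are null sets.

A total rule already has the form $R(\sum_i s_i(v_i))$ with $R$ a table. For a best-subject rule, set $s_i(z)=(m+1)^k$ if $r_i(z)$ is the $k$-th smallest positive value taken by the tables, and $s_i(z)=0$ if $r_i(z)=0$. Then $\sum_i s_i(v_i)\in[(m+1)^k,(m+1)^{k+1})$ exactly when $\max_i r_i(v_i)$ is that $k$-th value. So this rule has the same form.

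Let $\ell_1<\dots<\ell_N$ be the rewards received by a positive mass of applicants. Let $\theta_k$ be the mass receiving at most $\ell_k$, with $\theta_0=0$. Put $\lambda=\ell_k$ on $(\theta_{k-1},\theta_k]$ and $\lambda(0)=0$. Almost every applicant receives from $\lambda$ the reward she receives from the rule.

A deviation that earns $\ell$ under the rule is ranked below everyone who earns more than $\ell$. It therefore earns at most $\ell$ under $\lambda$, and is not profitable. ∎

**Proof of Lemma 2.2.** Expectations here are over the lottery chosen by $f$. The option $v=0$ gives $u=x-\mathbb E\,C(v,f)\ge0$. Since $C$ grows at least linearly, $\mathbb Ev$ is finite. Monotonicity and Jensen's inequality give $C(w,f)\le C(\mathbb Ev,f)\le\mathbb E\,C(v,f)$, which proves (a).

For the private objective, $w/x=\mathbb E[v\mid Z=1]$. Thus $x\,C(w/x,f)\le\mathbb E[Z\,C(v,f)]\le x$, which proves (b).

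For (c), let $\theta=f_i/f_i'$. Given $v$ of finite cost, put $y=v_i/f_i$ and let $b$ be the effort spent on the other subjects. Convexity of $p$ and of $H_i$ gives
$$C(v,f)-C(v,f')=p(b+h_i(y))-p(b+h_i(\theta y))\ge H_i(y)-H_i(\theta y)\ge(1-\theta)H_i(y).$$
Applicant $f'$ may choose the lottery of $f$. Take expectations, and use Jensen's inequality and $w_i\le\mathbb Ev_i$. ∎

## B Proofs for Section 3

**Lemma B.1.** *Let $f$ have any joint density. If $\mu\rho>\mathrm{TOT}$, then $T_\mu\le\mathrm{TOT}$. If $\mu\rho>\mathrm{BEST}$, then $B_\mu\le\mathrm{BEST}$.*

*Proof.* It suffices to show that every $\mu$-efficient rule $r$ of the given kind is feasible. Suppose its intake exceeds $\rho$.

For $\sigma\ge1$, the rule $v\mapsto r(v/\sigma)$ is $\mu$-efficient and of the same kind. It gives applicant $f$ the admission probability that $r$ gives $f/\sigma$. Its intake is continuous in $\sigma$, because dilation of a density is continuous in $L^1$. The intake tends to 0 as $\sigma\to\infty$, because the cost of any positive reward tends to infinity.

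So some $\sigma$ gives intake exactly $\rho$. That rule is feasible and earns at least $\mu\rho$, a contradiction. ∎

For the next four lemmas, assume independent skills and fix $\mu$ and an outcome. Write $Y=Y_\mu$ and $T=T_\mu$, and assume $T<\infty$.

For $S\subseteq[m]$, define the *reach*
$$\kappa_S(f)=\max\{|v|:\ v\text{ is supported on }S,\ C(v,f)\le Y(|v|)\}.$$
The maximum is over a compact set containing 0. It depends only on the skills in $S$ and is non-decreasing in them. Put
$$\kappa=\kappa_{[m]},\qquad \kappa^{(2)}=\max_S\min\{\kappa_S,\kappa_{S^c}\}.$$

**Lemma B.2.** *For $t>0$, $\Pr(\kappa\ge t)\le T/t$. For the private objective, $\Pr(\kappa\ge t)\le T/\max\{t,\mu\}$.*

*Proof.* Let $A$ be the set of $f$ with $C^*(t',f)<Y(t')$ for some $t'\ge t$. If $\kappa(f)\ge t$, then $\sigma f\in A$ for all $\sigma>1$, by (1). So $\{\kappa\ge t\}\setminus A$ meets each ray at most once, and $\Pr(\kappa\ge t)\le\Pr(A)$.

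For the private objective, use the table $\mathbf 1\{|v|\ge\max(t,\mu)\}$. Everyone in $A$ meets the cutoff and is admitted, so $T\ge\max(t,\mu)\Pr(A)$.

For the societal objective, take tables that converge uniformly from below to $z\mapsto Y(z)\mathbf 1\{z\ge t\}$. Each $f\in A$ eventually has positive welfare, and so chooses a total of at least $t$. Fatou's lemma gives $T\ge t\Pr(A)$. ∎

**Lemma B.3.** *$\Pr(\kappa^{(2)}>t)\le\Pr(\kappa>t)^2$. Consequently $\mathbb E\,\kappa^{(2)}\le2T$.*

*Proof.* This is the van den Berg–Kesten inequality, and we include the standard argument. Let $f'$ be an independent copy of $f$, and put $f^{k}=(f'_1,\dots,f'_k,f_{k+1},\dots,f_m)$. Let $E_k$ be the event that $\kappa_S(f)>t$ and $\kappa_{S^c}(f^{k})>t$ for some $S$.

Fix all variables except $f_k$ and $f_k'$. Some $S\ni k$ works exactly when $f_k$ lies in a certain upper set $A$ of the line. Some $S\not\ni k$ works exactly when the $k$-th coordinate of the second vector lies in a certain upper set $A'$. Thus
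$$E_{k-1}=\{f_k\in A\cup A'\},\qquad E_k=\{f_k\in A\text{ or }f'_k\in A'\}.$$
Upper sets of the line are nested, so $\Pr(E_{k-1})\le\Pr(E_k)$.

Now $E_0=\{\kappa^{(2)}>t\}$, while $E_m$ implies $\kappa(f)>t$ and $\kappa(f')>t$. This proves the first claim. By Lemma B.2,
$$\mathbb E\,\kappa^{(2)}\le\int_0^\infty\min\{1,T/t\}^2\,dt=2T.\qquad∎$$

Let $\tau=\max\{7T,\mu\}$ for the private objective and $\tau=7T$ for the societal one. Lemma B.2 gives
$$\Pr(\kappa>\tau)\le\tfrac17,\qquad \mathbb E\min\{\kappa,3\tau\}\le5T.\tag{2}$$
Indeed, integrating the tail bounds the expectation by $T(1+\ln21)$ if $\tau=7T$, and by $T(1+\ln3)$ in the private case $\tau=\mu$.

Define the *spikes*
$$\hat w_i=w_i\,\mathbf 1\{w_i>3\tau\ \text{ and }\ w_i>2\mu x\}.$$

**Lemma B.4.** *Almost everywhere,*
$$|w|\le4\mu x+2\kappa^{(2)}+\min\{\kappa,3\tau\}+\sum_i\hat w_i.$$

*Proof.* Let $w_S$ be the restriction of $w$ to $S$. We claim that
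$$|w_S|\le\max\{\mu x,\kappa_S\}.\tag{3}$$
Suppose $|w_S|>\mu x$. Then $x>0$ by (a). For the societal objective, $C(w_S,f)\le x\le Y(|w_S|)$, so $\kappa_S\ge|w_S|$. For the private objective, (b) gives $C(w_S/x,f)\le1=Y(|w_S|/x)$, so $\kappa_S\ge|w_S|/x\ge|w_S|$. This proves (3).

Assign the coordinates one at a time to whichever of two sets currently has the smaller total. The final totals differ by at most $\max_iw_i$. By (3),
$$|w|\le\max_iw_i+2\min\{|w_S|,|w_{S^c}|\}\le\max_iw_i+2\mu x+2\kappa^{(2)}.$$
If the largest coordinate exceeds $2\mu x$ and is not a spike, then it is at most $3\tau$, and at most $\kappa$ by (3). Hence $\max_iw_i\le2\mu x+\min\{\kappa,3\tau\}+\sum_i\hat w_i$. ∎

Call a table *admissible* if it is at most $Y$ and vanishes on $[0,\tau]$. Let $J_i$ be the supremum of the objective over admissible tables when $i$ is the only subject.

**Lemma B.5.** *$\mathbb E\,\hat w_i\le6J_i$.*

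*Proof.* Set $\hat w_i=0$ outside the full-measure set on which (a)–(c) hold. Fix the other skills, drop the index $i$, and regard $x,u,\hat w$ as functions of $s=f_i$.

*Step 1: the rewards needed are small.* Take $s_1<\dots<s_n$ with $0<\hat w(s_1)<\dots<\hat w(s_n)$. Put $z_k=\hat w(s_k)/3$ and $z_0=0$, and define
$$\Lambda_k=\sum_{l=1}^k\big[c(z_l,s_l)-c(z_{l-1},s_l)\big]=c(z_k,s_k)+\sum_{l=1}^{k-1}\big[c(z_l,s_l)-c(z_l,s_{l+1})\big].$$
Let $y=z_l/s_l$ and $\theta=s_l/s_{l+1}$. The slope of $H$ on $[\theta y,y]$ is at most its slope on $[y,3y]$. Together with (c), this gives
$$c(z_l,s_l)-c(z_l,s_{l+1})=H(y)-H(\theta y)\le\tfrac12(1-\theta)H(3y)\le\tfrac12\big(u(s_{l+1})-u(s_l)\big).$$
By (1) and (a), $c(z_k,s_k)\le\frac13c(3z_k,s_k)\le\frac12(x(s_k)-u(s_k))$. Summing, and using $u(s_1)\ge0$ and $3z_k>2\mu x(s_k)$,
$$\Lambda_k\le\tfrac12x(s_k)\le\min\{\tfrac12,\ z_k/\mu\}.\tag{4}$$

*Step 2: the table.* Let $r$ jump at $z_1,\dots,z_n$. Set $r(z_k)=\Lambda_k$ for the societal objective and $r(z_k)=\frac12+\Lambda_k$ for the private one. This table is admissible by (4), since $z_1>\tau$, and $\tau\ge\mu$ in the private case.

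Consider an applicant with $s>s_k$. For every $l\le k$,
$$r(z_l)-r(z_{l-1})\ge c(z_l,s_l)-c(z_{l-1},s_l)>c(z_l,s)-c(z_{l-1},s).$$
She therefore chooses a score of at least $z_k$, and contributes at least $z_k/2=\hat w(s_k)/6$ to the objective.

Given any finite set $F$ of skills, apply this construction to the points of $F$ at which $\hat w$ reaches a new positive maximum. With $\max\emptyset=0$, we obtain
$$\mathbb E_s\max\{\hat w(s'):s'\in F,\ s'<s\}\le6J_i.\tag{5}$$

*Step 3: the limit.* Let $W(s)=\sup_{s'<s}\hat w(s')$. For each positive rational $t$, choose a sequence below $t$ along which $\hat w$ tends to $W(t)$. Let $F$ increase to the union of these sequences. The integrand in (5) increases to $W(s)$, so $\mathbb E_sW(s)\le6J_i$.

The function $W$ is monotone and $\hat w(s)\le W(s+)$. Hence $\hat w\le W$ outside a countable set, and $\mathbb E_s\hat w(s)\le6J_i$. By independence, we may now average over the other skills. ∎

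**Proof of Proposition 3.2.** We may assume $T<\infty$. Lemmas B.3–B.5 and (2) give
$$\mathbb E|w|\le4\mu\,\mathbb E[x]+9T+6\sum_iJ_i.$$
Choose an admissible table $r_i$ for each subject, using the same table for alike subjects. The rule $\max_ir_i(v_i)$ is $\mu$-efficient.

Let $E_i$ be the event that $\kappa_{\{j\}}\le\tau$ for all $j\ne i$. It is independent of $f_i$, and has probability at least $6/7$ by (2). On $E_i$, every jump point $z$ of another table $r_j$ exceeds $\kappa_{\{j\}}$. Thus $c_j(z,f_j)>Y(z)\ge r_j(z)$, and that option gives negative welfare. So on $E_i$ the applicant behaves as if $i$ were the only subject.

The objective is the sum of the contributions of the $m$ coordinates. Taking suprema over the tables gives $B_\mu\ge\frac67\sum_iJ_i$. ∎

**Proof of Theorems 3.1 and 5.1(i).** Let $V=\max\{\mathrm{TOT},\mathrm{BEST}\}$, which we may assume finite, and take $\mu>V/\rho$. By Lemma B.1, every $\mu$-efficient simple rule earns at most $V$ on the whole population. It therefore earns at most $V/\pi_G$ per unit mass on a group of mass $\pi_G$.

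Apply Proposition 3.2 within each group, multiply by $\pi_G$, and sum:
$$\mathbb E|w|\le4\mu\,\mathbb E[x]+16LV.\tag{6}$$
Use $\mathbb E[x]\le\rho$ and let $\mu\downarrow V/\rho$. Theorem 3.1 is the case $L=1$. ∎

**Proof of Corollary 3.3.** Let $\Gamma=4+16L$, and let $(x,u,w)$ come from a feasible mechanism. By convexity, $2C(v/2,f)\le C(v,f)$. Hence $(x,u,w/2)$ is an outcome for the cost $2p$. Inequality (6) holds for all outcomes, so under cost $2p$ the feasible simple rules have supremum utility at least $\mathbb E|w|/(2\Gamma)$.

Take such a rule $r$, with intake $\rho'\le\rho$, and put $b=\rho-\rho'/2$. The rule $b+r/2$ takes values in $[0,1]$. Under the true cost $p$, it induces the same scores as $r$ does under $2p$. Its intake is $\rho$, and its utility is at least half that of $r$. Every applicant can secure $b\ge\rho/2$ without effort. ∎

**Proof of Corollary 3.4.** Put $\rho=k/n$. In any equilibrium, fixing the others' strategies presents each applicant with a menu. The intakes of these $n$ menus average to at most $\rho$.

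Halve $w$ and double the cost as above, then average (6) over the applicants. Under cost $2p$, the feasible simple rules $r$ have supremum utility at least $1/(2\Gamma)$ of the mechanism's utility per applicant. It remains to implement $r/2$.

Shortlist each applicant with probability $r(v)$. If more than $k$ are shortlisted, select $k$ uniformly, and otherwise select them all. Suppose the others best respond to $r/2$. The number $N$ of them who are shortlisted has $\mathbb EN\le k$. By Jensen's inequality, a shortlisted applicant is selected with probability
$$\mathbb E\min\Big\{1,\frac k{N+1}\Big\}\ge\mathbb E\frac{k}{k+N}\ge\frac12 .$$
This probability does not depend on her skills or scores. A further coin flip reduces it to exactly $1/2$. Each applicant then faces $r/2$, so these responses form an equilibrium. ∎

## C Proofs for Section 4

**Proof of Proposition 4.2.** Let $\gamma=1/(2d)$ in general, and $\gamma=(2d)^{-1/a}$ for a power technology. By (1) or by homogeneity, for $z'<z$ with $c_i(z,s)$ finite,
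$$c_i(\gamma z,s)-c_i(\gamma z',s)\le\frac{c_i(z,s)-c_i(z',s)}{2d}.\tag{7}$$
We also have, for $t<t'$ with $c_i(t',f_i)$ finite,
$$C^*(t',f)-C^*(t,f)\le c_i(t',f_i)-c_i(t,f_i).\tag{8}$$
To see (8), take a cheapest vector with total $t$. It uses total effort at most $h_i(t/f_i)$. Its $i$-th score is at most $t$, so adding $t'-t$ to that score takes extra effort at most $h_i(t'/f_i)-h_i(t/f_i)$. Convexity of $p$ gives (8).

Consider a $\mu$-efficient best-subject rule with tables $r^1,\dots,r^d$ for the $d$ classes. Define
$$R(t)=\frac1{2d}\sum_{l=1}^d r^l(t/\gamma),$$
and add $\frac12\mathbf 1\{t\ge\gamma\mu\}$ for the private objective. Each $r^l\le Y_\mu$, so $R$ defines a $\gamma\mu$-efficient total rule.

Suppose an applicant chose a score $z>0$ in subject $i$ under the original rule. For $t<\gamma z$, her optimality and (7)–(8) give
$$R(\gamma z)-R(t)\ge\frac{c_i(z,f_i)-c_i(t/\gamma,f_i)}{2d}\ge C^*(\gamma z,f)-C^*(t,f).$$
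Outside a null set of ties, she now chooses a total of at least $\gamma z$. In the private case $z\ge\mu$, so she is admitted with probability at least $1/2$. Hence $T_{\gamma\mu}\ge\gamma B_\mu/2$, with $B_\mu$ restricted as in Proposition 3.2.

If $\gamma\mu\rho>\mathrm{TOT}$, then $T_\mu\le T_{\gamma\mu}\le\mathrm{TOT}$ by Lemma B.1. Apply Proposition 3.2 and let $\mu\downarrow\mathrm{TOT}/(\gamma\rho)$. This gives $\mathrm{OPT}\le(9+18/\gamma)\,\mathrm{TOT}$. ∎

**Proof of Theorem 4.1.** The upper bound is Proposition 4.2 with $d\le m$. Since $\mathcal U^{\rm pri}\le\mathcal U^{\rm soc}$, it suffices to find an instance where some feasible rule has private utility $\Omega(m)$ and every linear rule has societal utility $O(m^{1-1/a})$.

*The instance.* Put
$$b=1-1/a,\qquad \varepsilon_i=2^{-bi},\qquad n_i=2^i,\qquad \tau=\frac4\rho\sum_{i\ge1}\varepsilon_i.$$
Let $f_i$ have density proportional to $s^{-2}$ on $[\varepsilon_i,\tau2^{n_i}]$. This density lies between $\varepsilon_i/s^2$ and $2\varepsilon_i/s^2$. Write $I_k=[\tau2^{k-1},\tau2^k)$. Then
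$$\Pr(f_i\in I_k)\ge\frac{\varepsilon_i}{\tau2^k}\quad(1\le k\le n_i),\qquad\sum_i\Pr(f_i\ge\tau)\le\frac\rho2.$$

*A good best-subject rule.* Let $y_i=(2n_i)^{-1/a}$. For $i+2\le k\le n_i$, let table $i$ jump to $\frac12+\frac k{2n_i}$ at $z_{ik}=y_i\tau2^{k-1}$. All these points exceed $\tau$, so a skill below $\tau$ cannot reach any of them at cost at most 1. The rule is therefore feasible.

Suppose $f_i$ is in the interior of $I_k$ and all other skills are below $\tau$. The cost of $z_{ik}$ is less than $1/(2n_i)$, so the applicant chooses at least $z_{ik}$ and contributes at least $z_{ik}/2$. For $i\ge3$ there are at least $n_i/2$ values of $k$. Subject $i$ then contributes at least
$$\frac12\cdot\frac{n_i}2\cdot\frac{y_i\varepsilon_i}4=\frac{2^{-1/a}}{16}\ge\frac1{32},$$
where the first factor bounds the probability that the other skills are below $\tau$. The private utility is at least $(m-2)/32$.

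*A budget shared by all subjects.* Fix a linear rule $(\alpha,R)$. Let $q^*$ be the conjugate exponent of $q$, and put $D(f)=\|(\alpha_if_i)_i\|_{q^*}$. By Hölder's inequality, the least cost of combined score $z$ is $(z/D)^a$. An applicant's welfare is thus
$$U(D)=\sup_z\big[R(z)-(z/D)^a\big],$$
a non-decreasing function with values in $[0,1]$.

Let $y(f)=\|(v_i/f_i)_i\|_q\le1$ at her best response. Then $v_i\le f_i\,y(f)$. An applicant with index $2D$ can produce the same combined score, so $U(2D)-U(D)\ge y(f)^a/2$.

For $j\in\mathbb Z$, let $\xi_j$ be the supremum of $y(f)$ over best-responding applicants with $D(f)\in[2^j,2^{j+1})$, or 0 if there are none. Then $\xi_j^a\le2\big(U(2^{j+2})-U(2^j)\big)$, and so
$$\sum_j\xi_j^a\le4.\tag{9}$$
Let $\xi_1^*\ge\xi_2^*\ge\cdots$ be the decreasing rearrangement.

*The contribution of one subject.* If $\alpha_i=0$, then $v_i=0$. Otherwise fix the other skills, and put $A=\|(\alpha_jf_j)_{j\ne i}\|_{q^*}$. We bound $\mathbb Ev_i$ on three regions that cover all values of $f_i$.

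1. The region $f_i<\tau$ contributes at most $2\varepsilon_i\ln(\tau/\varepsilon_i)$, since $v_i\le f_i$.

2. On the region $\alpha_if_i<A$, we have $v_i=0$ if $q=1$. If $q>1$, the equality case of Hölder's inequality gives
$$v_i=f_i\,y(f)\,(\alpha_if_i/D)^{q^*-1}\le f_i\,(\alpha_if_i/A)^{q^*-1}.$$
Integrating against the density, this region contributes at most $2\varepsilon_i/(q^*-1)=2(q-1)\varepsilon_i$.

3. On the remaining region, $\alpha_if_i\le D\le2\alpha_if_i$. For $f_i\in I_k$, the index $D$ lies in one of the dyadic intervals numbered $j_0+k-1$, $j_0+k$, $j_0+k+1$, where $j_0=\lfloor\log_2(\alpha_i\tau)\rfloor$. Since $\mathbb E[f_i;\,f_i\in I_k]\le2\varepsilon_i$, this region contributes at most $6\varepsilon_i\sum_{k\le n_i}\xi_k^*$.

*Summing over subjects.* The first two bounds have a sum over $i$ that is bounded independently of $m$.

For the third, let $\beta_0=\xi_1^*$, and for $l\ge1$ let $\beta_l$ be the $\ell^a$ norm of $(\xi_k^*)_{2^{l-1}<k\le2^l}$. By Hölder's inequality, block $l$ has sum at most $2^{bl}\beta_l$. A second use of Hölder's inequality, with (9), gives
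$$\sum_{i=1}^m\varepsilon_i\sum_{k\le n_i}\xi_k^*\le\sum_{i=1}^m\sum_{l=0}^i2^{-b(i-l)}\beta_l\le\frac{\sum_{l=0}^m\beta_l}{1-2^{-b}}\le\frac{4^{1/a}(m+1)^b}{1-2^{-b}}.$$
Every linear rule therefore has societal utility $O(m^{1-1/a})$. ∎

## D Proofs for Section 5

Part (i) of Theorem 5.1 was proved in Appendix B.

**Proof of Theorem 5.1(ii).** Take $g_1(e)=g_2(e)=e$ and $p(e)=(e+e^2)/2$. Since $p(1)=1$, nobody exerts total effort above 1 under any rule.

*The instance.* Let $M=8^{L+1}$. Group $j\in[L]$ has environment factor $8^j$ and mass proportional to $8^{-j}$. Before multiplication by this factor, the first skill is uniform on $[1,2]$. The second is independently uniform on $[M^k,2M^k]$, where $k\in[L]$ has probability proportional to $M^{-k}$.

Put $s_{jk}=8^jM^k$. These are distinct powers of 8. The cell $(j,k)$ has $f_1\in[8^j,2\cdot8^j]$ and $f_2\in[s_{jk},2s_{jk}]$. Its mass is $\nu/s_{jk}$, for a normalizing constant $\nu\le s_{11}=8M$.

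*Linear and best-subject rules.* Under either kind, almost every applicant works on at most one subject. Those who work on subject 2 maximize $R(z)-p(z/f_2)$ for a common function $R$ into $[0,1]$. Let $U(f_2)\in[0,1]$ be the supremum of this expression, and put $y=v_2/f_2$. Then
$$U(2f_2)-U(f_2)\ge p(y)-p(y/2)\ge y/4.$$
So $y\le4\big(U(4s_{jk})-U(s_{jk})\big)$ on cell $(j,k)$. The intervals $[s_{jk},4s_{jk}]$ are disjoint, so these bounds sum to at most 4. This gives $\mathbb Ev_2\le8\nu$.

Also $\mathbb Ev_1\le\mathbb Ef_1\le4\nu L/M\le\nu$. Hence $\max\{\mathrm{LIN},\mathrm{BEST}\}\le9\nu$.

*A better rule.* Admit an applicant exactly when, for some $j\in[L]$,
$$v_1\ge8^j/2\qquad\text{and}\qquad v_2\ge s_{j,L+1-j}/2 .$$
Almost every applicant in cell $(j,L+1-j)$ can meet condition $j$ with total effort below 1. A condition $j'>j$ would need effort at least 2 in subject 1. A condition $j'<j$ would need effort at least $M/32\ge2$ in subject 2. She therefore meets condition $j$. Each of these $L$ cells contributes at least $\nu/2$, so both utilities are at least $L\nu/2$.

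Finally, every admitted applicant has $f_2\ge8^LM/2$, while $\mathbb Ef_2\le2\nu L^2\le16ML^2$. By Markov's inequality, the intake is at most $32L^2\,8^{-L}\le\rho$. ∎
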